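\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\Pr{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\xI}{x_{\mathrm{INIT}}}
\newcommand{\xG}{x_{\mathrm{GOAL}}}
\newcommand{\XF}{\mathcal{X}_{\mathrm{FREE}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A Short Proof of Exponential Convergence\\
for Monte-Carlo Path Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized path planner is judged by how fast its probability of failure
decays. For Monte-Carlo Path Planning (MCPP), Dam, Chalvatzaki, Peters and
Pajarinen bound the probability of missing the optimal path after $n$
simulations by $ae^{-bf(n)n}$, where $f(n)$ is the probability of choosing
the best action. Their argument, like the standard ones for rapidly
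exploring random trees, passes to independent trials and then estimates a
binomial tail. We replace both steps by one observation: a suitable weight
is at least halved whenever the planner advances. The proof takes a few
lines, holds for every $n$, and gives explicit constants. It starts from the
same premise as the original proof, a lower bound on the probability of
advancing. We show that such a premise cannot be omitted: if each node
samples its actions only once, the failure probability need not tend to
zero. We also show that one additional sampling step per simulation makes
the premise true, and gives exponential convergence from clearance alone.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{path} planner must take a robot from a start to a goal
without collisions, preferably by a short route. Sampling-based planners do
so by growing a random tree, and their basic guarantee is that the
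probability of failure decays exponentially with the number of
iterations~\cite{lk,ksl}.

Dam et al.~\cite{dam} introduced MCPP, which grows the tree by Monte-Carlo
tree search (MCTS). Their main result~\cite[Theorem~1]{dam} is an
exponential bound for fully observable environments. Its proof covers the
optimal path with balls, takes the probability of advancing to the next ball
to be $pf(n)$, and bounds the probability of too few advances through a
chain of binomial estimates. The probability of advancing is a premise of
that proof: it is not derived from the pseudocode. We display it as
Assumption~\ref{as:progress}.

This paper makes three contributions:
\begin{itemize}
\item we prove the theorem of~\cite{dam}, under the premises of its original
proof, from a single one-step inequality, with no independence, binomial
coefficients or quoted tail bound (Theorem~\ref{th:main});
\item we show that, read as an unconditional claim about the published
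pseudocode and the true optimal path, the statement is false
(Theorem~\ref{th:lower}), and we prove a guarantee that this pseudocode does
satisfy (Theorem~\ref{th:fixed});
\item we verify the premise for MCPP with one added sampling step
(Theorem~\ref{th:fresh}).
\end{itemize}
The first item is the simplified proof. The other two describe its scope,
and it does not depend on them.

\section{Related work}
LaValle and Kuffner~\cite{lk} analyze rapidly exploring random trees (RRTs)
by comparing progress through a chain of regions with Bernoulli trials and
applying a Chernoff bound. Kleinbort et al.~\cite{ksl} obtain the chain from
balls along a path with clearance and bound the binomial sum term by term.
This is the closest earlier work, and the calculation in~\cite{dam} has the
same form. The scheme is also used for near-optimal paths in~\cite{ao}, and
with a quoted binomial tail bound in~\cite{morere}. Each of these proofs
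needs both a reduction to independent trials and a tail estimate. One can
instead cut time into blocks, as in~\cite[Sec.~10.11]{williams}. That
argument is elementary, but it conditions on the whole history and its
exponent deteriorates with the number of regions. The proof below has
neither drawback.

The ingredients of our proof are classical. The exponential weight is the
one behind Chernoff's bound~\cite{chernoff}. Contracting an expected weight
and then applying Markov's inequality is the multiplicative drift method;
see Doerr et al.~\cite{djw} and Doerr and Goldberg~\cite[Theorem~5]{dg}. The
simplification lies in applying the weight directly to the planner, so that
independent trials never appear. No result of these papers is invoked.

For continuous actions, the limits of a fixed sample are the familiar reason
for progressive widening~\cite{couetoux}. Theorem~\ref{th:lower} is an
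instance of this phenomenon. Our added sampling step is the best-near
selection of Urmson and Simmons~\cite{urmson} and Li et al.~\cite{li}, with
a random radius so that one algorithm serves every tolerance.

\section{Background}
\noindent\textbf{Markov Decision Process.}
We consider deterministic, finite-horizon Markov decision processes (MDPs).
A state is a robot configuration, an action is a straight move, and the cost
of a move is its Euclidean length.

\noindent\textbf{Monte-Carlo Tree Search.}
An MCTS simulation descends from the root by a selection rule, expands a new
node, evaluates it, and backs up the value. The upper confidence bound (UCB)
rule~\cite{uct} selects at node $s$ an action $u$ maximizing
\begin{equation}\label{eq:ucb}
Q(s,u)+C\sqrt{\frac{\log N(s)}{N(s,u)}}.
\end{equation}
Here $C>0$, $Q$ is the value estimate, $N(s,u)$ counts the earlier
selections of $u$ at $s$, and $N(s)=\sum_uN(s,u)$. Untried actions have
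priority.

\section{Problem formulation}
The configuration space is a bounded open box
$\mathcal{X}\subset\mathbb{R}^d$, with free space $\XF\subseteq\mathcal{X}$
and distinct points $\xI,\xG\in\XF$. We write $B(x,r)$ for the open ball of
radius $r$ about $x$.

The planner grows a tree rooted at $\xI$ whose edges are segments in $\XF$.
Nodes and edges are never removed. A \emph{branch} is the tree path from the
root to a node $v$, and $\sigma(v)$ is its length. If the optimal path has
length $L$, a branch is \emph{$\eta$-optimal} when it ends in $B(\xG,\eta)$
and has length at most $L+\eta$.

\section{Monte-Carlo path planning}
\subsection{Fully observable environment}
When MCPP~\cite[Algorithm~1]{dam} expands a node $s$, it draws $K$
independent uniform points of $B(s,\epsilon)$. The moves to these points are
the actions of $s$ for the rest of the search. A simulation descends from
the root until it meets a collision, the horizon $H$, or a new node, which
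it adds and expands.

\subsection{Theoretical analysis}
We first prove the exponential bound, and then examine its premise for fixed
and for growing action sets.

\subsubsection{Exponential convergence}
The geometric hypothesis is that of~\cite{dam}.

\begin{assumption}[Clearance]\label{as:clear}
There are an optimal path $\tau^*$ from $\xI$ to $\xG$, of finite length
$L$, and $\delta>0$ such that $B(x,\delta)\subseteq\XF$ for all $x$ on
$\tau^*$.
\end{assumption}

Following~\cite{dam}, take $\epsilon=\delta$ and cover $\tau^*$ with balls
$\mathcal{C}_j=B(x_j,\epsilon)$ centered at successive points
$x_0=\xI,\dots,x_l=\xG$ of $\tau^*$. Their union is the \emph{tube}. Let
$X_k$ be the largest $j$ such that, after $k$ simulations, some branch
inside the tube has nodes in $\mathcal{C}_0,\dots,\mathcal{C}_j$ in this
order. As in~\cite{dam}, \emph{finding the optimal path} means $X_k=l$.

We use only that $(X_k)$ is a \emph{counter}, meaning a nondecreasing random
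sequence in $\{0,\dots,l\}$. Other conventions for connecting the balls are
therefore covered too.

\begin{assumption}[Progress]\label{as:progress}
There are $p,\alpha\in(0,1]$ and numbers $f(k)\in[\alpha,1]$ such that
\begin{equation}\label{eq:progress}
\Pr(X_k>j\mid X_{k-1}=j)\ge pf(k)
\end{equation}
for all $k\ge1$ and $j<l$ with $\Pr(X_{k-1}=j)>0$.
\end{assumption}

In~\cite{dam}, $p$ is the probability of moving into the next ball, $f$ is
the probability of choosing the best action, and $\alpha=f_0$ is its initial
value, which serves as a lower bound in inequality~(2) of that paper. That
proof also treats the trials as independent and uses $p<1/2$ and $l\ll n$.
We need none of these three conditions.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:clear} and~\ref{as:progress}, the probability that
MCPP has not found the optimal path after $n\ge1$ simulations satisfies
\begin{equation}\label{eq:main}
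\Pr(X_n<l)\le 2^{l-1}e^{-\frac p2\sum_{k=1}^nf(k)}\le ae^{-bf(n)n},
\end{equation}
with $a=2^{l-1}$ and $b=\alpha p/2$. The same bound holds for every counter
satisfying Assumption~\ref{as:progress}.
\end{theorem}

\begin{proof}
Put $\Phi_k=2^{-X_k}$ if $X_k<l$, and $\Phi_k=0$ otherwise. This weight
never increases, and every advance at least halves it.
By~\eqref{eq:progress},
\[
\E[\Phi_k\mid X_{k-1}]\le\bigl(1-\tfrac12pf(k)\bigr)\Phi_{k-1},
\]
where both sides vanish if $X_{k-1}=l$. Since $\Phi_0\le1$, and
$2^{l-1}\Phi_n\ge1$ on failure,
\[
\Pr(X_n<l)\le2^{l-1}\E\Phi_n
\le2^{l-1}\prod_{k=1}^n\bigl(1-\tfrac12pf(k)\bigr).
\]
Now use $1-t\le e^{-t}$ and $f(k)\ge\alpha\ge\alpha f(n)$.
\end{proof}

The short proof loses nothing in the rate. With any base $\lambda\ge1$ in
place of $2$, the same lines give
$\lambda^{l-1}\exp(-(1-1/\lambda)p\sum_{k\le n}f(k))$. Taking $\lambda=n$
and using $p\sum_{k\le n}f(k)\le n$, we get
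\begin{equation}\label{eq:sharp}
\Pr(X_n<l)\le e\,n^{l-1}e^{-p\sum_{k=1}^nf(k)}.
\end{equation}
This improves on the intermediate estimate $O(n^le^{-\alpha f(n)pn})$
of~\cite{dam}. It also needs only~\eqref{eq:progress} with $0\le f\le1$, and
no lower bound $\alpha$. We can thus insert the two rates that~\cite{dam}
assigns to the exploration strategies Power-UCT and TENTS.

\begin{corollary}[Power-UCT rate]
If~\eqref{eq:progress} holds with $f(k)=1-k^{-\beta}$, where $0<\beta<1$,
then
\[
\Pr(X_n<l)\le e\,n^{l-1}e^{-pn+pn^{1-\beta}/(1-\beta)}.
\]
\end{corollary}

\begin{corollary}[TENTS rate]
If~\eqref{eq:progress} holds with $0\le f\le1$ and
$1-f(k)\le ck\exp(-k/(\hat c\log^3k))$ for $k\ge2$, where $c,\hat c>0$, then
$\Pr(X_n<l)=O(n^{l-1}e^{-pn})$.
\end{corollary}

Both follow from~\eqref{eq:sharp}, because $\sum_{k\le n}(1-f(k))$ is at
most $n^{1-\beta}/(1-\beta)$ in the first case and is bounded in the second.
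Both bounds are $O(e^{-pn/2})$, and hence at most $ae^{-bf(n)n}$ for
$b=p/2$ and a suitable $a$.

\subsubsection{Fixed action sets}
Assumption~\ref{as:progress} does not follow from clearance, because actions
that are drawn only once may all point the wrong way.

\begin{theorem}\label{th:lower}
In every dimension there are a problem satisfying Assumption~\ref{as:clear}
and a constant $\kappa>0$ with the following property. For every $K$,
horizon and selection rule, with probability at least $\kappa^{K+K^2}$, MCPP
has $X_n<l$ for all $n$ and never builds an $\epsilon$-optimal branch.
\end{theorem}

\begin{proof}
Let $\XF=\mathcal{X}=(-3\epsilon,3\epsilon)^d$, $\xI=0$ and
$\xG=(2\epsilon,0,\dots,0)$. The optimal path is a segment with
$L=2\epsilon$ and clearance $\epsilon$. Call the first coordinate of a
vector its height. Points of the tube have height above $-\epsilon$, and
points of $\mathcal{C}_l$ have height above $\epsilon$.

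Let $\kappa$ be the fraction of the unit ball with height below $-1/2$. Draw
in advance the $K+K^2$ displacements used at the root and its children. With
probability $\kappa^{K+K^2}$, all have height below $-\epsilon/2$. Nodes of
depth at most one then have height at most $0$, and nodes of depth two have
height below $-\epsilon$. A branch reaching $\mathcal{C}_l$ must therefore
pass through a node of depth two. It leaves the tube there, and its length
exceeds $3\epsilon=L+\epsilon$.
\end{proof}

Thus no bound tending to zero can be proved for this pseudocode from
Assumption~\ref{as:clear} alone. For our two positive results, fix $\eta>0$
and set
\[
l=\Bigl\lceil\frac{2L}{\epsilon}\Bigr\rceil,\quad
r=\min\Bigl\{\frac{\epsilon}{10},\frac{\eta}{5l}\Bigr\},\quad
p=\Bigl(\frac r\epsilon\Bigr)^d.
\]
Put $h=L/l\le\epsilon/2$ and place $x_j$ at arc length $jh$ along $\tau^*$.
A node $v$ has \emph{level} $j\in\{0,\dots,l\}$ if $v\in B(x_j,r)$ and
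$\sigma(v)\le j(h+5r)$. The root has level $0$, and the branch to a node of
level $l$ is $\eta$-optimal.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:clear}, let $j<l$ and let $w\in B(x_j,4r)$ be a
node with $\sigma(w)\le j(h+5r)$. With probability at least $p$, a uniform
point of $B(w,\epsilon)$ gives a collision-free child of level $j+1$.
\end{lemma}

\begin{proof}
Every $y\in B(x_{j+1},r)$ satisfies $\|y-w\|<h+5r\le\epsilon$. So the sample
is such a $y$ with probability $p$, and then $\sigma(y)\le(j+1)(h+5r)$. The
edge is free because $w$ and $y$ lie in the convex set
$B(x_j,\epsilon)\subseteq\XF$.
\end{proof}

Drawing all displacements in advance defines the \emph{sampled MDP}, the
finite tree of collision-free action sequences of length at most $H$.

\begin{theorem}\label{th:fixed}
Let MCPP use the rule~\eqref{eq:ucb}, with all estimates $Q$ in a fixed
interval of length $D$. There is a deterministic $n_0$ such that, after
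$n\ge n_0$ simulations, the search tree contains the whole sampled MDP. If
Assumption~\ref{as:clear} holds and $H\ge l$, it then lacks an
$\eta$-optimal branch with probability at most $l(1-p)^K$.
\end{theorem}

\begin{proof}
Given $m\ge1$, choose an integer $M\ge4m$ with $C\sqrt{(\log M)/m}>2D$, and
put $g(m)=KM+1$. Within $g(m)$ selections at a node, some action $u$ is
selected for the $(M+1)$st time. At that moment, an action with fewer than
$m$ trials would have a bonus exceeding that of $u$ by at least
$\frac C2\sqrt{(\log M)/m}>D$, and would be preferred. So every action has
been tried at least $m$ times.

Set $m_H=0$, $m_i=g(m_{i+1}+1)$ for $i<H$, and $n_0=m_0$. The first trial of
a free action creates a child, and each later trial causes a selection there
unless the child has depth $H$. By induction on $i$, after $n_0$ simulations
every node of depth $i$ has been created and has had at least $m_i$
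selections.

Finally, descend the sampled MDP, moving from the current node of level $j$
to its first child of level $j+1$. The displacements at each node are
independent of those examined earlier. By Lemma~\ref{lem:step}, each of the
$l$ steps fails with probability at most $(1-p)^K$.
\end{proof}

If ``optimal path'' is read as the best path of the sampled MDP, the bound
of~\cite{dam} therefore holds for this rule without
Assumption~\ref{as:progress}: the tree lacks that path with probability at
most $e^{n_0-n}\le e^{n_0}e^{-f(n)n}$. Our $n_0$ is a tower of exponentials
in $H$; compare the lower bounds of Coquelin and Munos~\cite{cm}.

\subsubsection{Growing action sets}
To approach the true optimum, end every simulation with the following step,
to which the depth limit does not apply.
\begin{quote}
\texttt{Resample}: draw $z\in\mathcal{X}$ and $R\in(0,\epsilon)$ uniformly
and independently. If $B(z,R)$ contains nodes, let $w$ be one with least
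$\sigma(w)$. Draw $y$ uniformly from $B(w,\epsilon)$, and add it as a child
of $w$ if the edge is free.
\end{quote}

\begin{theorem}\label{th:fresh}
Under Assumption~\ref{as:clear} alone, for every $\eta>0$ and any selection
and backup rules, MCPP with \texttt{Resample} lacks an $\eta$-optimal branch
after $n$ simulations with probability at most $2^{l-1}e^{-\alpha pn/2}$,
where
\[
\alpha=\frac r\epsilon\cdot
\frac{\operatorname{vol}B(0,r)}{\operatorname{vol}\mathcal{X}}.
\]
\end{theorem}

\begin{proof}
Let $X_k$ now be the largest level present after $k$ simulations. This is a
counter. Condition on the history before the $k$th call of
\texttt{Resample}, suppose $X_{k-1}=j<l$, and fix a node $v$ of level $j$.
Since $B(v,r)\subseteq B(x_j,\epsilon)\subseteq\mathcal{X}$, the event that
$z\in B(v,r)$ and $r<R<2r$ has probability $\alpha$. On this event
$v\in B(z,R)$, so $w$ exists, $\sigma(w)\le\sigma(v)$, and
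$\|w-x_j\|<2r+r+r$. Lemma~\ref{lem:step} gives~\eqref{eq:progress} with
$f\equiv\alpha$, and the first inequality of~\eqref{eq:main} finishes the
proof.
\end{proof}

\section{Conclusions}
The exponential bound of Dam et al.\ follows from the fact that each advance
at least halves one weight. This removes the independent trials and the
binomial estimates from the proof, and a change of base sharpens the bound.
The progress premise shared by both proofs can fail when actions are sampled
only once, and it holds after a small change to the planner. We have not
addressed the partially observable result sketched in~\cite{dam}.

\end{document}
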